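# Reaching the Optimal Contiguous Welfare on a Path with Few Blocks per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ indivisible items lie on a path and that the agents have additive valuations. Maximizing utilitarian welfare with one contiguous block per agent is NP-hard. We ask how many blocks per agent a polynomial-time algorithm needs in order to reach this optimal welfare.

We give a deterministic algorithm that uses $O(\log^2 m)$ blocks. The exponent $2$ is optimal unless NP has randomized quasi-polynomial-time algorithms: for every fixed $\varepsilon>0$, $(\log m)^{2-\varepsilon}$ blocks do not suffice, even for binary valuations.

The exponent drops to $1$ for binary instances in which some contiguous allocation gives every item to an agent who values it. There, $\lfloor\ln m\rfloor+1$ blocks suffice, and $\Omega(\log m/(\log\log m)^2)$ blocks are necessary unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O((\log\log s)^2)})$.

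We also show that, for all additive valuations, $O(\log^3(1/\varepsilon))$ blocks suffice to obtain a $1-\varepsilon$ fraction of the contiguous optimum in expectation.

## 1 Introduction

Consider a committee that divides the time slots of a conference hall among several organizers. Every organizer would like one uninterrupted session, but the most valuable schedule of this kind is hard to compute. The committee can settle for less value. It can also insist on the full value and ask the organizers to accept a few interruptions. How many interruptions does it have to ask for?

The two extremes are well understood. With unlimited interruptions, each slot goes to the organizer who values it most. With none, the problem is NP-hard [6]. Kawase, Roy and Sanpui [16] showed that it stays hard for sparse binary valuations, even if the only question is whether every item can go to an agent who values it. When such a contiguous allocation exists, their algorithm recovers half of its welfare, and they asked for better algorithms and stronger inapproximability results.

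These results leave open whether the hardness depends on strict contiguity. They are consistent with two blocks per agent being enough to reach the optimum. We show that the number of blocks needed is polylogarithmic and, under standard complexity assumptions, determine its exponent. We do so both in general and in the special case of [16], and the two exponents differ.

### 1.1 Our results

Let $\mathrm{OPT}$ be the maximum utilitarian welfare of a contiguous allocation.

Section 3 treats general additive valuations. We compute an allocation of welfare at least $\mathrm{OPT}$ with $O(\log^2m)$ blocks per agent. This bound depends neither on the number of agents nor on the size of the values. We then show that a constant number of blocks brings the expected loss down to any fixed fraction. Finally, we prove a conditional lower bound of $(\log m)^{2-o(1)}$ blocks for reaching $\mathrm{OPT}$.

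Section 4 treats *perfect* instances, which are the binary instances with $\mathrm{OPT}=m$. Standard set cover rounding gives a logarithmic upper bound. Our contribution is a nearly matching conditional lower bound. Table 1 summarizes the results.

**Table 1.** Blocks per agent for polynomial-time algorithms. All lower bounds hold for binary valuations, and $c>0$ is an absolute constant.

| Instances | Target welfare | Sufficient | Not sufficient |
|---|---|---|---|
| additive | $\mathrm{OPT}$ | $O(\log^2m)$ (Theorem 1) | $(\log m)^{2-\varepsilon}$ † and $c\log^2m/(\log\log m)^4$ ‡ (Theorem 3) |
| additive | $(1-\varepsilon)\mathrm{OPT}$ in expectation | $O(\log^3(1/\varepsilon))$ (Theorem 2) | |
| perfect | $m$ | $\lfloor\ln m\rfloor+1$ (Proposition 2) | $c\log m/(\log\log m)^2$ § (Theorem 4) |

† Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,s})$, where $s$ is the input size.
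‡ Under the randomized Exponential Time Hypothesis.
§ For deterministic algorithms, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O((\log\log s)^2)})$.

### 1.2 Related work

Aumann, Dombb and Hassidim [6] proved that contiguous welfare maximization is NP-hard and gave a $1/8$-approximation. Weighted interval selection [8] improves the ratio to $1/2$; see [5] for its use in cake division. Alipour and Parsa [3] proved hardness for a related segment covering problem, and Bandopadhyay et al. [7] study welfare on other graph classes. All of these works allow one connected piece per agent. We know of no earlier superconstant lower bound on the number of blocks needed to reach $\mathrm{OPT}$.

Chuzhoy and Naor [10] study a different relaxation of interval scheduling, in which the chosen intervals may overlap. Like ours, their reduction nests intervals recursively. Fire containment on trees has the form of our perfect case, with one agent for each level of a tree. It admits a constant-factor approximation [1], whereas Theorem 4 rules this out for arbitrary agents.

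An allocation is also a path in a directed graph whose arcs are agent–interval pairs, and the block counts are then cost functions on the arcs. For minimizing the largest cost of a path in a general graph, Li, Xu and Zhang [17] obtain a log-squared approximation in quasi-polynomial time. Section 3.1 follows their use of a tree-shaped linear program and exponential moments, which builds on the rounding of Garg, Konjevod and Ravi [12]. We add a decomposition that makes the program polynomial in size, and a rounding that loses no welfare. The latter adapts pipage rounding [2] with a concave pessimistic estimator [14].

Carlson, Makarychev and Mosenzon [9] prove nearly log-squared hardness for that path problem. Their result does not transfer directly, because with additive valuations a block can be cut anywhere and alternative routes can be mixed. The idea of repeating label cover down a tree and testing random sets of leaves, which we use in Section 3.3, comes from Halperin and Krauthgamer [13].

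## 2 Preliminaries

There are agents $N=[n]$ and items $M=[m]$, placed on a path in this order. Agent $i$ has an additive valuation $v_i\colon 2^M\to\mathbb Z_+$. An instance is *binary* if all item values are $0$ or $1$. An allocation $(A_1,\dots,A_n)$ is a partition of $M$, and its *welfare* is $\sum_iv_i(A_i)$.

A *block* of agent $i$ is a maximal interval contained in $A_i$. In a *$k$-block allocation*, every agent has at most $k$ blocks. The $1$-block allocations are called *contiguous*, and $\mathrm{OPT}$ is their maximum welfare. A *$k$-block algorithm* returns a $k$-block allocation of welfare at least $\mathrm{OPT}$, where $k$ may depend on $m$.

Unassigned items can be attached to neighboring blocks, so it is enough to construct partial allocations. In a binary instance, an item is *wasted* if its recipient does not value it. The welfare is then $m$ minus the number of wasted items.

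**Example 1.** Let agent $1$ have value one for items $1$ and $3$, let agent $2$ have value one for item $2$, and let all other values be zero. Then $\mathrm{OPT}=2$, while two blocks per agent give welfare $3$. Thus extra blocks can create welfare, and a lower bound must prevent gains in one place from paying for losses in another.

The *randomized Exponential Time Hypothesis* states that no bounded-error algorithm decides 3SAT with $s$ clauses in time $2^{o(s)}$ (see [15]). Our reductions use the following standard consequence of the PCP theorem and parallel repetition [4, 11, 18].

**Proposition 1 (label cover).** Given a 3SAT formula $\varphi$ with $s$ clauses and $\delta\in(0,1/2]$, one can construct in time $s^{O(\log(1/\delta))}$ a biregular bipartite graph $(X,Y;E)$, a label set $\Sigma$ of size $\delta^{-O(1)}$, and maps $\pi_{xy}\colon\Sigma\to\Sigma$ for $xy\in E$, with the following properties. Say that $\sigma\colon X\cup Y\to\Sigma$ *satisfies* $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$.

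- If $\varphi$ is satisfiable, some labeling satisfies every edge.
- Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.

For $w\colon X\times\Sigma\to\mathbb R_+$, define
$$\mu_w(y,b)=\mathbb E_{x}\sum_{a:\,\pi_{xy}(a)=b}w(x,a),$$
where $x$ is a uniformly random neighbor of $y$.

**Lemma 1.** If $\varphi$ is unsatisfiable and $\sum_aw(x,a)\le K$ for all $x$, then $\mathbb E_{y\in Y}\sum_b\mu_w(y,b)^2\le\delta K^2$.

*Proof.* Independently label each $x$ by $a$ with probability $w(x,a)/K$, and each $y$ by $b$ with probability $\mu_w(y,b)/K$. Assign any leftover probability arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_y\sum_b\mu_w(y,b)^2/K^2$. ∎

## 3 General Additive Setting

### 3.1 Reaching the optimum with $O(\log^2m)$ blocks

We may assume $n\le m^3$. Indeed, if $n>m$, it is enough to keep, for each interval, the $m$ agents who value it most. If a contiguous allocation gives that interval to someone else, one of these $m$ agents is idle and can take it instead.

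By appending worthless items, we may also assume $m=2^H$ and still have $n\le m^3$. A *dyadic interval of height $h$* is a set of the form $(j2^h,(j+1)2^h]$.

**Patterns.** Let $D=(l,r]$ be dyadic of height $h$. Choose $l\le p\le q\le r$ with $(p,q]\ne D$. Divide $D$ into *cells*, omitting empty ones: the interval $(l,p]$, the maximal dyadic subintervals of $(p,q]$, and the interval $(q,r]$. The middle part has at most two cells of each height below $h$, so there are at most $2h+2$ cells.

A *pattern* for $D$ makes such a choice and declares some of the middle cells to be *holes*. It groups the other cells into *pieces*, each of which is a union of consecutive cells assigned to one agent. An allocation is obtained by choosing a pattern for $M$ and continuing recursively in every hole.

**Lemma 2.** Every contiguous allocation can be obtained in this way with at most three pieces per agent.

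*Proof.* If $D$ lies inside one block, use a single piece. Otherwise, let $(l,p]$ and $(q,r]$ be the intersections of $D$ with the first and last blocks that meet it. Make a middle cell a hole if it meets at least two blocks, and group the remaining cells by block.

Observe that if a block $A$ contains an end item of $D$, then $A\cap D$ is one piece. Now fix $A$, and descend through the holes that contain it until no hole does. At that point $A$ consists of at most one piece and parts of at most two holes. It contains an end item of each of these holes, so each contributes one further piece. ∎

**The linear program.** The patterns for $D$ are the source–sink paths of an acyclic network of polynomial size. For each $(p,q)$, the network has a vertex for each cell boundary and an arc for each possible hole or assigned piece. The source and the sink are shared by all choices of $(p,q)$.

A *chain* is a strictly decreasing sequence $c=(M,D_1,\dots,D_j)$ of dyadic intervals. Its height is that of its last interval. There are $O(4^H)=O(m^2)$ chains, since a chain is determined by its last interval and a subset of that interval's ancestors. We write $cD$ for $c$ extended by $D$.

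For each chain $c$, the program has a flow of value $z_c\ge0$ in the network of the last interval of $c$. The constraints are as follows.

- $z_{(M)}=1$, and $z_{cD}$ equals the flow of $c$ on the arcs that make $D$ a hole.
- For every chain $c$ and agent $i$, the total flow on pieces of $i$, summed over $c$ and all its extensions, is at most $3z_c$.

We maximize the sum, over all piece arcs, of the flow times the value of the piece to its agent. By Lemma 2, the optimum is at least $\mathrm{OPT}$.

For $z_c>0$, decompose the normalized flow of $c$ into a distribution $P_c$ on polynomially many patterns. To *expand* $c$, draw a pattern from $P_c$ and independently expand $cD$ for each of its holes $D$. An extension $c'$ of $c$ is then reached with probability $z_{c'}/z_c$.

Hence expanding $(M)$ gives expected welfare at least $\mathrm{OPT}$. Moreover, the number $b_i(c)$ of pieces that agent $i$ receives when $c$ is expanded satisfies $\mathbb E\,b_i(c)\le3$. Put
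$$\gamma=\frac1{2H+2},\qquad \lambda=\frac\gamma9,\qquad G_i(c)=\mathbb E\,(1+\lambda)^{b_i(c)}.$$

**Lemma 3.** If $c$ has height $h$, then $G_i(c)-1\le\lambda(1+\gamma)^{2h+2}\,\mathbb E\,b_i(c)\le\gamma$.

*Proof.* The second inequality holds because $3e\lambda\le\gamma$. We prove the first by induction on $h$.

Fix a pattern. List its holes by nonincreasing height, followed by the pieces of agent $i$. For the $j$th entry, let $a_j=G_i(cD)-1$ if it is a hole $D$, and let $a_j=\lambda$ if it is a piece. By induction, $a_j\le\gamma$. The conditional expectation of $(1+\lambda)^{b_i(c)}-1$ is therefore
$$\prod_j(1+a_j)-1\le\sum_ja_j(1+\gamma)^{j-1}.$$
A hole $D$ of height $h'$ has $j\le2(h-h')$, so its term is at most $\lambda(1+\gamma)^{2h+2}\,\mathbb E\,b_i(cD)$. A piece has $j\le2h+2$, so its term is at most $\lambda(1+\gamma)^{2h+2}$. Averaging over the pattern completes the proof. ∎

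**Rounding without loss.** Random expansion is not yet enough, because its welfare might come from rare outcomes with many blocks. We therefore round deterministically.

We maintain a set of placed pieces and a set of *pending* chains whose last intervals are disjoint. Each pending chain $c$ has a current distribution $Q_c$, which starts as $P_c$. For a pattern $\tau$ in its support, let $V(c,\tau)$ and $G_i(c,\tau)$ be the expectations of the welfare and of $(1+\lambda)^{b_i(c)}$ when $c$ is expanded with first pattern $\tau$. By Lemma 3, $1\le G_i(c,\tau)\le(1+\gamma)^{2H+2}\le e$.

If agent $i$ has $n_i$ placed pieces, define
$$V=(\text{value of the placed pieces})+\sum_{c\text{ pending}}\mathbb E_{\tau\sim Q_c}V(c,\tau),$$
$$\Phi=\sum_{i\in N}\Big((1+\lambda)^{n_i}\prod_{c\text{ pending}}\mathbb E_{\tau\sim Q_c}G_i(c,\tau)\Big)^{1/2}.$$
Initially only $(M)$ is pending, so $V\ge\mathrm{OPT}$ and $\Phi\le2n$.

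**Algorithm 1.** While some chain is pending, apply the first applicable rule.

1. If some $Q_c$ is supported on one pattern, place its pieces and replace $c$ by the chains $cD$ of its holes.
2. If two chains are pending, choose two patterns in the support of each. Shift probability $\alpha$ within the first pair and $\beta$ within the second. Take a line through $(\alpha,\beta)=(0,0)$ on which $V$ is constant, and move to the endpoint of its feasible segment that has the smaller $\Phi$.
3. If only $c$ is pending, concentrate $Q_c$ on a pattern in its support that maximizes $V(c,\tau)$.

Rule 1 changes neither $V$ nor $\Phi$.

In Rule 2, the line exists because $V$ is affine in $(\alpha,\beta)$. Each term of $\Phi$ is a constant times the geometric mean of two positive affine functions, so $\Phi$ is concave. Thus $\Phi$ does not increase, and one of the supports shrinks.

Rule 3 does not decrease $V$ and multiplies $\Phi$ by at most $\sqrt e$. Every chain that becomes pending afterwards properly extends $c$, so this rule is used at most $H+1$ times.

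The number of steps is at most some polynomial $T$, and each step adds only polynomially many bits to a common denominator of the probabilities. In Rule 2 it suffices to compare the two values of $\Phi$ with relative precision $1/T$, which costs a constant factor in total.

At termination, the welfare is at least $\mathrm{OPT}$ and $(1+\lambda)^{n_i/2}\le\Phi=O(ne^{H/2})$. Hence $n_i=O(H(H+\log n))=O(\log^2m)$. This proves the following theorem.

**Theorem 1.** For additive valuations, an $O(\log^2m)$-block allocation of welfare at least $\mathrm{OPT}$ can be computed in deterministic polynomial time.

### 3.2 Approaching the optimum with constantly many blocks

Fix $\varepsilon\in(0,1/2]$, and put $\eta=\varepsilon/2$ and $L=1+\ln(1/\eta)$. List all agent–interval pairs $(i_f,I_f)$, for $f=1,2,\dots$, by nondecreasing left end $l_f$. Maximize $\sum_fx_fv_{i_f}(I_f)$ over $x\ge0$, subject to
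$$\sum_{f\le j:\ g\in I_f}x_f+\sum_{f>j:\ i_f=i,\ l_f\le g}x_f\le1\qquad(j\ge0,\ g\in M,\ i\in N).\tag{1}$$
Every contiguous allocation satisfies (1), because each interval in the first sum contains the left end of each interval in the second.

Multiply an optimal solution by $1-\eta$, and set $q_j(g)=1-\sum_{f\le j:\,g\in I_f}x_f$. Then $q_j(g)\ge\eta$, and $q_j(g)$ is nondecreasing in $g$ for $g\ge l_{j+1}$.

Draw independent uniform numbers $U_f\in[0,1]$. Pair $f$ *claims* the item $g\in I_f$ if $U_f\le x_f/q_{f-1}(g)$. Each item goes to the first pair that claims it. Pair $f$ fails to claim $g$ with probability $q_f(g)/q_{f-1}(g)$, so it receives each $g\in I_f$ with probability exactly $x_f$.

The claims of $f$ form a prefix of $I_f$, and earlier claims remove an initial part of that prefix. Thus $f$ receives an interval. If it is nonempty, we call it a piece, and it contains the last item $g^*$ claimed by $f$.

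Condition on $U_1,\dots,U_j$, and let $f>j$. Given $U_f$, the probability that none of the pairs $j+1,\dots,f-1$ claims $g^*$ is
$$\frac{q_{f-1}(g^*)}{q_j(g^*)}\le\frac{\min\{1,x_f/U_f\}}{q_j(l_f)}.$$
Pair $f$ claims nothing if $U_f>x_f/\eta$. Integrating over $U_f$ shows that $f$ receives a piece with conditional probability at most $Lx_f/q_j(l_f)$.

Fix an agent $i$, and let $s_f$ be the total $x$-value of her pairs in $(j,f]$. By (1), $q_j(l_f)\ge\max\{s_f,\eta\}$. Her conditional expected number of further pieces is therefore at most
$$L\int_0^1\frac{ds}{\max\{s,\eta\}}=L^2.$$
Apply Markov's inequality afresh after every $\lceil2L^2\rceil$ pieces. It shows that she receives at least $k=\lceil2L^2\rceil\lceil2\log_2(1/\eta)\rceil$ pieces with probability at most $\eta^2$.

Keep only the first $k$ pieces of each agent. Whether $i_f$ already has $k$ pieces before $f$ is independent of $U_f$. So $f$ receives $g$ and then loses it with probability at most $(x_f/\eta)\eta^2=\eta x_f$. The expected welfare is at least $(1-\eta)^2\,\mathrm{OPT}$, which gives the next theorem.

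**Theorem 2.** For additive valuations and $\varepsilon\in(0,1/2]$, a randomized polynomial-time algorithm returns an $O(\log^3(1/\varepsilon))$-block allocation of expected welfare at least $(1-\varepsilon)\mathrm{OPT}$.

### 3.3 Hardness with $(\log m)^{2-o(1)}$ blocks

We lay out a tree along the path. Opening a leaf earns a bonus, while opening an internal node costs a toll. High welfare therefore forces the open leaves to be clustered. If the formula is unsatisfiable, this clustering makes some agent collect about $\sqrt k$ leaves from each of about $\sqrt k$ subtrees.

Fix $k\ge2$, and apply Proposition 1 with $\delta=(2k)^{-8}$. Put
$$t=\lceil\sqrt k\,\rceil,\qquad H=16t,\qquad R=12kH|\Sigma|,\qquad Z=|X|R.$$

**The tree.** The leaves have depth $H$. Every internal node has one child for each triple $(x,a,r)\in X\times\Sigma\times[R]$. The $R$ children of a node that share the same $(x,a)$ form a *group*. Let $T$ be the number of nodes and $F$ the number of leaves.

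We define a random set $S(u)$ of leaves below each node $u$. For a leaf, $S(u)=\{u\}$. For an internal node, proceed as follows.

1. Choose $y\in Y$ uniformly.
2. For each $b\in\Sigma$, independently choose a uniform neighbor $x_b$ of $y$.
3. For each $b$ and each $a$ with $\pi_{x_by}(a)=b$, pick a uniform child from the group $(x_b,a)$. We say that this child is picked *for $b$*.
4. Take the union of independent samples of $S(c)$ over all picked children $c$.

By biregularity, each child is picked with probability $1/Z$. For $x\in X$, we also define $S(u,x)$: pick a uniform child from every group $(x,a)$ with $a\in\Sigma$, and then perform step 4.

**Tests.** Let $\theta=1/(8k^2|\Sigma|^2)$ and $p=\min\{1/(4T^3),\ \theta^t/|Y|\}$. Draw $\lceil2T/p\rceil$ samples from $S(\mathrm{root})$ and from each $S(u,x)$. We call these samples *tests*.

There are at most $T$ distributions. With probability at least $1-T2^Te^{-2T}\ge2/3$, the following holds.

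> $(*)$ If a set $\Lambda$ of leaves meets every test in at most $k$ leaves, then $\Pr[\,|S\cap\Lambda|>k\,]<p$ for each of these distributions $S$.

**Items.** Each node has a *range* of consecutive items, and the range of the root is $M$.

- The range of an internal node of depth $h\ge1$ begins with a *toll* of $Z^{H-h}$ items. The root has no toll. The ranges of the children follow, group by group.
- The range of a leaf consists of a *guard* of $W$ items, then a *bonus* of $2H$ items, and then a *check* of $W$ items for each test that contains the leaf.

Here $W$ is one more than the total number of toll and bonus items.

**Agents.** All valuations are binary.

- Each group has a *group agent*. She values all items in the ranges of its members, except the bonus items.
- Each leaf has a *leaf agent*, who values its guard and its bonus.
- Each test has a *test agent*, who values its checks.

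The construction takes time $\mathrm{poly}(T/p)=s^{O(\sqrt k\log k)}$. Set
$$\omega=2H(F-Z^H)+(H-1)Z^H,$$
and note that $\omega<W$.

**The satisfiable case.** Let $\sigma$ satisfy every edge. Call a node *true* if every triple $(x,a,r)$ on its path from the root has $a=\sigma(x)$. There are $Z^h$ true nodes of depth $h$.

A child picked for $b$ can be true only if $b=\sigma(y)$ and $a=\sigma(x_b)$. So at most one picked child is true, and the same holds for $S(u,x)$. By induction, every test contains at most one true leaf.

At each true internal node, give the ranges of each group that is not true to its group agent. At each true leaf, give the guard and the bonus to the leaf agent, and give each check to its test agent. Every agent gets at most one block. Only the bonuses of the other leaves and the tolls of the true nodes can be wasted. Hence $\mathrm{OPT}\ge m-\omega$.

**The unsatisfiable case.** Assume $(*)$, and suppose that some $k$-block allocation wastes at most $\omega$ items. We reach a contradiction in three steps.

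*Step 1: many leaves are open, and few internal nodes are.* The *supervisors* of a node $u$ are the agents of the groups that contain $u$ or an ancestor of $u$. Call $u$ *closed* if its range lies within one block of a supervisor, and *open* otherwise. The root is open, and so is every ancestor of an open node. An open node is *exceptional* if a supervisor receives an item of its range.

Let $o_hZ^h$ and $e_hZ^h$ be the numbers of open and of exceptional nodes of depth $h$, and let $\nu=\sum_{h=0}^{H-1}o_h$. The range of an exceptional node contains an end item of a supervisor's block. That supervisor belongs to one of the $|X||\Sigma|$ groups directly below an open node of smaller depth. Hence
$$e_h\le2k|X||\Sigma|\sum_{j<h}o_jZ^{j-h}\le\frac{2k|\Sigma|}{R}\,\nu=\frac{\nu}{6H}.$$

The bonus of every closed leaf is wasted. So is the toll of every open node that is not exceptional. Therefore
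$$2H(F-o_HZ^H)+Z^H\sum_{h=1}^{H-1}(o_h-e_h)\le\omega,$$
which simplifies to $2Ho_H\ge H+\nu-\sum_{h=1}^{H-1}e_h$.

Let $\Lambda$ be the set of open leaves that are not exceptional, and let $\beta=|\Lambda|/Z^H=o_H-e_H$. Then $2H\beta\ge H+\nu/2$, so
$$\beta\ge\tfrac12\qquad\text{and}\qquad\nu\le4H\beta.\tag{2}$$

Fewer than $W$ items are wasted. Thus, at a leaf of $\Lambda$, every check has an item that goes to its test agent. No block of a test agent meets her checks in two different leaves, because it would waste the guard of the later one. So every test meets $\Lambda$ in at most $k$ leaves, and $(*)$ applies to $\Lambda$.

*Step 2: the second moment grows with the depth.* Let $C(u)=|S(u)\cap\Lambda|$, $\rho(u)=\mathbb E\,C(u)$ and $Q(u)=\mathbb E\,C(u)^2$. All three vanish at closed nodes. At each depth $h$, we have $Z^{-h}\sum_u\rho(u)=\beta$.

Fix an internal node $u$, and let $w_u(x,a)$ be the average of $\rho$ over its group $(x,a)$. By $(*)$,
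$$\sum_aw_u(x,a)=\mathbb E\,|S(u,x)\cap\Lambda|\le k+pT\le2k.\tag{3}$$
Given $y$, the contributions to $C(u)$ of different labels $b$ are independent, with means $\mu(y,b)$, where $\mu=\mu_{w_u}$.

Expand $C(u)^2$ and discard the products of distinct children picked for the same label. By Jensen's inequality and Lemma 1,
$$\begin{aligned}Q(u)&\ge\frac1Z\sum_{c\text{ child of }u}Q(c)+\mathbb E_y\Big[\Big(\sum_b\mu(y,b)\Big)^2-\sum_b\mu(y,b)^2\Big]\\&\ge\frac1Z\sum_{c\text{ child of }u}Q(c)+\rho(u)^2-4k^2\delta.\end{aligned}$$

Let $Q_h=Z^{-h}\sum_uQ(u)$, where $u$ ranges over depth $h$. Sum the inequality over the open nodes of depth $h$ and use the Cauchy–Schwarz inequality to obtain
$$Q_h\ge Q_{h+1}+\beta^2/o_h-4k^2\delta\,o_h.$$
Now sum over $h=1,\dots,H-1$. Using (2), $H\ge16$ and $4k^2\delta\le1/256$, we get
$$Q_1\ge\frac{\beta^2(H-1)^2}{\nu}-\frac{\nu}{256}\ge\beta\Big(\frac{(H-1)^2}{4H}-\frac H{64}\Big)\ge\frac{H\beta}8=2t\beta.\tag{4}$$

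*Step 3: several large contributions occur together.* For a child $c$ of the root, $(*)$ gives $\Pr[C(c)>k]\le Rp$. We also have
$$C(c)^2\le t\,C(c)+k^2\,\mathbf 1[C(c)>t]+T^2\,\mathbf 1[C(c)>k].$$
Let $\zeta=Z^{-1}\sum_c\Pr[C(c)>t]$, summed over the children of the root. Then (4) implies
$$2t\beta\le t\beta+k^2\zeta+|\Sigma|RT^2p\le t\beta+k^2\zeta+\tfrac14.$$
Hence $\zeta\ge1/(4k^2)$.

Let $w(x,a)$ be the average of $\Pr[C(c)>t]$ over the group $(x,a)$ of the root. We have $w\le w_{\mathrm{root}}$, so (3) and Lemma 1 give
$$\mathbb E_y\sum_b\mu_w(y,b)^2\le4k^2\delta,\qquad\text{while}\qquad\mathbb E_y\sum_b\mu_w(y,b)=\zeta.$$
By the Cauchy–Schwarz inequality, the sum of the $t$ largest values $\mu_w(y,\cdot)$ has expectation at most $2k\sqrt{t\delta}\le1/(8k^2)$. For some $y$, the remaining values therefore sum to at least $1/(8k^2)$. For this $y$, at least $t$ labels $b$ satisfy $\mu_w(y,b)\ge1/(8k^2|\Sigma|)$.

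Given $y$, the number $\mu_w(y,b)$ is the expected number of children $c$ picked for $b$ that have $C(c)>t$. At most $|\Sigma|$ children are picked for $b$. So each of the $t$ labels has such a child with probability at least $\theta$, independently of the others. It follows that
$$\Pr[C(\mathrm{root})>t^2]\ge\theta^t/|Y|\ge p.$$
Since $t^2\ge k$, this contradicts $(*)$. We arrive at the following theorem.

**Theorem 3.** The following statements hold even for binary valuations and for bounded-error randomized algorithms.

1. For every fixed $\varepsilon>0$, there is no polynomial-time $(\log m)^{2-\varepsilon}$-block algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,s})$.
2. For some $c>0$, there is no polynomial-time $\big(c\log^2m/(\log\log m)^4\big)$-block algorithm, unless the randomized Exponential Time Hypothesis fails.

*Proof.* An algorithm that uses at most $k$ blocks on the constructed instance decides $\varphi$ with bounded error: accept if its output wastes at most $\omega$ items. The construction has $\log m=O(\sqrt k\log k\log s)$.

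For the first statement, take $k=\lceil(\log s)^{8/\varepsilon}\rceil$. The running time is quasi-polynomial in $s$, and $(\log m)^{2-\varepsilon}\le k$ for large $s$.

For the second, take $k=s$. The running time is $2^{O(\sqrt s\log^2s)}=2^{o(s)}$, and $\log^2m/(\log\log m)^4=O(k)$. ∎

## 4 Perfect Setting

We now turn to binary instances with $\mathrm{OPT}=m$, where the task is to waste no item.

### 4.1 Logarithmically many blocks suffice

A *run* of an agent is a maximal interval of items that she values. By linear programming, we can give each agent weights of total at most $1$ on her runs, so that every item is covered by weight at least $1$.

Let each agent draw $k=\lfloor\ln m\rfloor+1$ runs independently according to her weights. A given item stays uncovered with probability at most $e^{-k}<1/m$. The method of conditional expectations therefore finds a cover. Sort the chosen runs by their left ends, and remove from each the items covered by earlier runs. What remains of each run is an interval.

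**Proposition 2.** Perfect instances admit a deterministic polynomial-time $(\lfloor\ln m\rfloor+1)$-block algorithm.

### 4.2 Hardness with $(\log m)^{1-o(1)}$ blocks

The tolls and bonuses of Section 3.3 are unavailable here, because they create waste. Instead we build families of places of which a contiguous solution needs to serve at most one. We enlarge these families until they have more than $k$ members.

Fix $k\ge2$, and apply Proposition 1 with $\delta=(18k)^{-2}$. We grow a rooted tree. Whenever an agent is created, she *owns* a set of newly created nodes, so none of her nodes is an ancestor of another.

A *family* is a tuple $(f_1,\dots,f_B)$ of nodes. We start with the family that consists of the root, and process every family that arises according to its size.

**Families with $B>k$.** Create one agent, who owns one new *terminal* child of each $f_j$.

**Families with $B\le k$.** Let $\ell=\lceil16k/B\rceil$ and $J=\lceil4\ell\ln|\Sigma|\rceil$. For each vertex $z\in X\cup Y$, we generate *states*. A state has a node $p_j$ and a list $L_j\subseteq\Sigma$ for each $j\in[B]$. The initial state has $p_j=f_j$ and $L_j=\Sigma$. From each state reached in fewer than $J$ steps, do the following.

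1. Split each $L_j$ into $\ell$ parts $L_{j,1},\dots,L_{j,\ell}$ whose sizes differ by at most one.
2. Create one agent. For each $(j,r)\in[B]\times[\ell]$, she owns a new child $p_{j,r}$ of $p_j$.
3. For each $r\in[\ell]$ and $P\subseteq[B]$, create a successor state. It replaces $(p_j,L_j)$ by $(p_{j,r},L_j\setminus L_{j,r})$ for $j\in P$, and keeps the other entries.

A state reached in $J$ steps is *final*. Consider every edge $xy$, every final state $(p_j,L_j)_j$ for $x$, and every final state $(p'_j,L'_j)_j$ for $y$. Let
$$\Gamma=\{j\in[B]:\pi_{xy}(L_j)\cap L'_j=\emptyset\}.$$
If $|\Gamma|\ge3B/4$, form a new family with the entries $p_j$ and $p'_j$ for all $j\in\Gamma$. Its size lies between $3B/2$ and $2B$.

**Items and valuations.** The range of a node is one *marker* item followed by the node's *body*. The body of a terminal node is one *terminal item*. The body of any other node is the concatenation of the ranges of its children. The path is the range of the root.

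Each agent created above values exactly the items in the bodies of her nodes. In addition, every marker has a private agent who values only that item.

**Size.** For a family of size $B\le k$, each vertex $z$ has $(\ell2^B)^J$ final states. The logarithms of the number of nodes and of the number of families that this family creates are thus
$$O\big(\log s\log k+k\log k+(k/B)\log^2k\big).$$
Along a sequence of successive families, $B$ grows geometrically. So the sequence has length $O(\log k)$, and the values $1/B$ sum to at most $3$. The whole construction therefore takes time $(s2^k)^{O(\log^2k)}$.

**The satisfiable case.** Let $\sigma$ satisfy every edge. In order of creation, each owner will select at most one of her nodes. Call a node *alive* if neither it nor any of its ancestors is selected. We maintain two invariants.

- Every family has at most one alive entry.
- In a state for $z$, if $p_j$ is alive, then $\sigma(z)\in L_j$.

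A state has at most one alive $p_j$, because $p_j$ is $f_j$ or a descendant of it. If there is one, the agent of the state selects the child $p_{j,r}$ with $\sigma(z)\in L_{j,r}$. This preserves the second invariant in all successor states.

If a new family had two alive entries, they would be $p_j$ and $p'_j$ for the same $j\in\Gamma$. Then $\sigma(y)\in\pi_{xy}(L_j)\cap L'_j$, which is impossible. So the first invariant is preserved as well.

Finally, the agent of a family with $B>k$ selects the child of its alive entry, if there is one. No terminal node remains alive.

Only children of alive nodes are selected, so the selected bodies are disjoint. They contain all terminal items. Give these bodies to their owners, and give the remaining markers to their private agents. This allocation is contiguous and wastes nothing.

**The unsatisfiable case.** Suppose that a $k$-block allocation wastes nothing. Call a node *occupied* if its owner receives an item of its body. Between any two bodies of an owner lies a marker that she does not value, so she occupies at most $k$ nodes. Call a node *clear* if neither it nor any of its ancestors is occupied. The root is clear.

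We claim that a family of $B\le k$ clear nodes produces a new family of clear nodes.

Fix $z$, and move from the initial state as follows. The agent of the current state occupies at most $k$ nodes. Hence, for some $r$, at most $k/\ell\le B/16$ of the nodes $p_{j,r}$ are occupied. Move to the successor given by this $r$ and by $P=\{j:p_{j,r}\text{ is not occupied}\}$. All nodes of this successor are clear.

After $J$ steps, at least $7B/8$ of the indices $j$ have belonged to $P$ at least $J/2$ times. While $|L_j|\ge\ell$, each such step removes at least a $1/(2\ell)$ fraction of $L_j$. Since $|\Sigma|(1-1/(2\ell))^{J/2}\le1$, these indices end with $|L_j|\le\ell$. Let $K_z$ be the union of their final lists. Then $|K_z|\le B\ell\le17k$.

If $\pi_{xy}(K_x)$ met $K_y$ for every edge $xy$, then choosing uniform labels from the sets $K_z$ would satisfy an expected fraction of at least $(17k)^{-2}>\delta$ of the edges. So $\pi_{xy}(K_x)\cap K_y=\emptyset$ for some edge. The two final states chosen for this edge have $|\Gamma|\ge3B/4$, which proves the claim.

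Applying the claim repeatedly yields a family of more than $k$ clear nodes. Its agent occupies at most $k$ of her terminal nodes, so one of them is clear. The terminal item of that node is valued only by the owners of the node and its ancestors. It is therefore wasted, a contradiction.

**Theorem 4.** For every fixed $k$, it is NP-hard to distinguish perfect instances from binary instances in which every $k$-block allocation wastes an item. Moreover, for some $c>0$, perfect instances admit no deterministic polynomial-time $\big(c\log m/(\log\log m)^2\big)$-block algorithm, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O((\log\log s)^2)})$.

*Proof.* For fixed $k$, the reduction takes polynomial time. For $k=\lceil\log s\rceil$, it takes time $s^{O((\log\log s)^2)}$ and has $\log m=O(k\log^2k)$. Thus $\log m/(\log\log m)^2=O(k)$. ∎

These results also apply to chores, where the agents have nonnegative additive costs and all items must be assigned.

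**Corollary 1.** For chores on a path, one can compute in polynomial time an $O(\log^2m)$-block allocation whose total cost is at most the contiguous optimum. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O((\log\log s)^2)})$, no deterministic polynomial-time algorithm with $c\log m/(\log\log m)^2$ blocks per agent comes within any finite factor of that optimum. This lower bound also holds for minimizing the maximum cost of an agent.

*Proof.* For the algorithm, subtract all item costs from a large common constant and apply Theorem 1. For the lower bound, use the costs $1-v_i(g)$ in Theorem 4. Perfect instances then have optimum zero under both objectives. ∎

## 5 Concluding remarks

We asked how far contiguity must be relaxed before its optimal welfare becomes attainable in polynomial time. Under the stated complexity assumptions, the answer is $(\log m)^{2\pm o(1)}$ blocks per agent for additive valuations, even binary ones. It is $(\log m)^{1\pm o(1)}$ blocks for perfect instances.

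Several questions remain. The powers of $\log\log m$ are undetermined in both settings, and we do not know whether the reduction of Section 3.3 can be made deterministic. We also do not know whether the exponent $3$ in Theorem 2 can be lowered to $2$. Finally, our results do not determine the best approximation ratio with exactly one block per agent.
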